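\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}

\begin{document}

\title{Universal Source Polarization for Finitely Many Decoders
in One Chaining Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short constructive proof of the theorem of Ye and Barg that a
memoryless source over a finite field can be compressed at the optimal rate,
with the complexity of polar codes, for finitely many decoders with different
side information. Starting from the same single-decoder polar codes, we replace
their induction on the number of decoders by one encoding formula.
\end{abstract}

\section{Introduction}
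Polar codes \cite{Arikan09} compress a memoryless source over a finite field to
its conditional entropy given the side information of the decoder, using
$O(N\log N)$ operations on a block of length $N$ \cite{Arikan10,Mori14}. The
coordinates to be transmitted depend on the statistics of the side information,
so a code built for one decoder need not serve another. In channel coding, one
polar code suffices for channels ordered by degradation \cite{Korada09} or by
the less noisy relation \cite{Sutter14,Wang13}. In general it does not: Hassani,
Korada, and Urbanke \cite{Hassani09} showed that successive cancellation (SC)
decoding falls short of the compound capacity, and Abbe \cite{Abbe10} found a
similar loss for nonbinary sources.

Several modifications remove this loss. Hassani and Urbanke \cite{Hassani13}
stagger polar blocks and protect the resulting columns by a Reed--Solomon code.
They also introduced chaining, in which two receivers decode a sequence of
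linked blocks from opposite ends. {\c S}a{\c s}o{\u g}lu and Wang \cite{Wang13}
add a polarization stage of a different kind, with its own convergence proof.
Ye and Barg \cite{Ye14} adapted chaining to source coding and proved that $K$
decoders with side information $Y_1,\dots,Y_K$ can be served at any rate above
$\max_k H_q(X|Y_k)$. Since a chain has only two ends, they add the decoders one
at a time. Each stage of their induction chains the codes of the previous stage,
receives its own share of the rate and of the error probability, and has a
forward and a backward decoding procedure.

In this paper we prove their main theorem without this recursion. We place the
source blocks in a $K$-dimensional cube and give each decoder its own axis. The
encoder is one sum, all the decoders follow one rule, and the error analysis is
one union bound. No outer code, further polarization, or random choice is
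involved. The only result we quote is source polarization for a single decoder,
which is also the starting point of \cite{Ye14}.

The simplification concerns the constructive theorem, that is, an explicit
scheme with low-complexity encoding and decoding. The mere existence of codes of
this rate is classical \cite{Sgarro77}. It follows in a few lines from Cover's
random binning \cite{Cover75}, and we do not claim to shorten that argument. It
produces a table of exponential size, however, and making it efficient takes a
further construction, such as concatenation with an outer error-correcting code
\cite{Forney66}.

The closest earlier constructions are the chains of \cite{Hassani13,Ye14}, to
which our scheme reduces for $K=2$. Sums from which every receiver can cancel
all the terms but its own are familiar from coded caching \cite{Maddah14}.
Shifted sums are solved by back-substitution in zigzag-decodable codes
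\cite{Sung13}, and solving a local relation at a vertex of a convex polygon is a
standard device in symbolic dynamics \cite{Franks20}. What we add is the use of
such shifts to combine $K$ source codes in one step.

The proof is given in Section~\ref{sec:main}. In Section~\ref{sec:length} we
change the shifts and obtain a scheme with $O(K^3/\delta^2)$ polar blocks for a
rate gap $\delta\le1$, whereas the exponent of $1/\delta$ in \cite{Ye14} grows
with $K$. In Section~\ref{sec:general} the same formula gives the version with
several encoders that Ye and Barg use for coding over broadcast channels.

\section{Problem Statement and Coding Scheme}\label{sec:main}
\subsection{Problem Statement and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $x^{1:n}=(x^1,\dots,x^n)$. Entropies $H_q$ are
taken to the base $q$, and $e_1,\dots,e_K$ is the standard basis of
$\mathbb Z^K$.

Let $X$ take values in a finite field $\cX=\mathbb F_q$, and let
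$Y_1,\dots,Y_K$ take values in finite sets $\cY_1,\dots,\cY_K$. Their joint
distribution is arbitrary and is known to all the parties. From $n$ independent
copies of $(X,Y_1,\dots,Y_K)$, the encoder sees $X^{1:n}$ and forms a single
message. Decoder $k$ must recover $X^{1:n}$ from this message and $Y_k^{1:n}$.

We recall the polar code for one decoder with side information $Y$. Let $N=2^m$,
let $\alpha$ be a primitive element of $\mathbb F_q$, and put
\[
U^{1:N}=X^{1:N}\begin{pmatrix}1&0\\ \alpha&1\end{pmatrix}^{\otimes m}.
\]
Fix $\beta\in(0,1/2)$. Let $\cS$ be the set of $i\in[N]$ for which the maximum a
posteriori estimate of $U^i$ from $(U^{1:(i-1)},Y^{1:N})$ is wrong with
probability greater than $2^{-N^\beta}$. The source polarization theorem states
that $|\cS|/N\to H_q(X|Y)$ as $m\to\infty$. It is due to Ar{\i}kan
\cite{Arikan10} for $q=2$ and to Mori and Tanaka \cite{Mori14} for arbitrary
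finite fields. The encoder sends $(U^i)_{i\in\cS}$, and the SC decoder fails
with probability at most $N2^{-N^\beta}$. After padding the message with zeros,
the result reads as follows.

\begin{theorem}[\cite{Arikan10,Mori14}]\label{thm:polar}
Let $\rho>H_q(X|Y)$. For all sufficiently large $N=2^m$, the polar code gives
maps
\[
f:\cX^N\to\cX^{\lfloor\rho N\rfloor},\qquad
g:\cX^{\lfloor\rho N\rfloor}\times\cY^N\to\cX^N,
\]
each computable in $O(N\log N)$ operations, such that
\[
\Pr[g(f(X^{1:N}),Y^{1:N})\ne X^{1:N}]\to0\quad(m\to\infty).
\]
\end{theorem}

As usual, we count field operations and real arithmetic operations, and we
regard the set $\cS$ as computed in advance.

\subsection{Informal description: The case of $K=3$}
Let $f_1,f_2,f_3$ be polar encoders designed for $Y_1,Y_2,Y_3$, with outputs of
equal length. Arrange $L^3$ source blocks $x[i,j,l]$ in a cube, surround it by
zero blocks, and transmit the sums
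\[
f_1(x[i+1,j,l])+f_2(x[i,j+1,l])+f_3(x[i,j,l+1])
\]
for $0\le i,j,l\le L$. Decoder 1 cuts the cube into layers according to the
first index. The term it wants comes from layer $i+1$, and both of the other
terms come from layer $i$. Once it knows layer $i$, it can subtract these two
terms and decode layer $i+1$. It can start because layer $0$ is zero. Decoders 2
and 3 do the same along their own axes. We send $(L+1)^3$ words for $L^3$
blocks, so the excess rate vanishes as $L$ grows.

\subsection{Formal description of the coding scheme}
The following is Theorem II.1 of \cite{Ye14}, together with the low-complexity
property that is recorded there after the proof.

\begin{theorem}\label{thm:main}
Let $h=\max_{k\in[K]}H_q(X|Y_k)$ and let $\epsilon,\delta>0$. There are integers
$t$ and $m_0$ with the following property. For every $m\ge m_0$ and $n=t2^m$,
there are an encoder $F:\cX^n\to\cX^{nR}$ and decoders
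$G_k:\cX^{nR}\times\cY_k^n\to\cX^n$ such that $0<R-h<\delta$ and
\[
\Pr[G_k(F(X^{1:n}),Y_k^{1:n})\ne X^{1:n}]<\epsilon,\qquad k\in[K].
\]
These maps are built explicitly from polar codes. For fixed $q,K$, and $\delta$,
each of them takes $O(n\log n)$ operations.
\end{theorem}

\begin{proof}
Put $\rho=h+\delta/2$. Let $L$ be the least positive integer with
$(1+1/L)^K\rho<h+\delta$, and let $t=L^K$. For large $N=2^m$, let $(f_k,g_k)$ be
the code of Theorem~\ref{thm:polar} for $(X,Y_k)$ and this $\rho$, and let
$p_k(N)$ be its error probability.

\emph{Encoding.} Cut $x^{1:n}$ and $y_k^{1:n}$ into blocks $x[v]$ and $y_k[v]$
of length $N$, indexed by $v\in[L]^K$. Set $x[v]=0$ for all other
$v\in\mathbb Z^K$. The encoder sends the words
\begin{equation}\label{eq:enc}
c[w]=\sum_{j=1}^K f_j(x[w+e_j]),\qquad w\in\{0,\dots,L\}^K.
\end{equation}
Its rate $R=(1+1/L)^K\lfloor\rho N\rfloor/N$ tends to $(1+1/L)^K\rho$, so
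$h<R<h+\delta$ for all large $m$.

\emph{Decoding.} For $v\in[L]^K$, equation \eqref{eq:enc} with $w=v-e_k$ gives
\begin{equation}\label{eq:dec}
f_k(x[v])=c[v-e_k]-\sum_{j\ne k}f_j(x[v-e_k+e_j]).
\end{equation}
Decoder $k$ visits the points $v\in[L]^K$ in a fixed order in which $v_k$ is
nondecreasing. Each point $v-e_k+e_j$ with $j\ne k$ has $k$th coordinate
$v_k-1$, so it either lies outside the cube, where the block is zero, or has
already been visited. The decoder evaluates the right-hand side of
\eqref{eq:dec} on its earlier estimates, obtaining a word $s$, and estimates
$x[v]$ by $g_k(s,y_k[v])$.

\emph{Error probability.} Suppose that decoder $k$ fails, and let $v$ be the
first point at which its estimate is wrong. At that point $s=f_k(x[v])$ by
\eqref{eq:dec}, and hence
\[
g_k(f_k(x[v]),y_k[v])\ne x[v].
\]
For each fixed $v$ the displayed event has probability $p_k(N)$. Thus the
decoder fails with probability at most $t\,p_k(N)$. Since $t$ does not depend on
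$m$, this is less than $\epsilon$ for all $k$ and all large $m$.

Finally, the encoder and each decoder perform at most $K(L+1)^K$ evaluations of
the maps $f_j,g_j$ and at most as many additions of words. This takes
$O(n\log n)$ operations.
\end{proof}

The rate $h$ is optimal by the converse part of the Slepian--Wolf theorem
\cite{Slepian73}. As in \cite{Ye14}, the component codes need not be polar codes,
or even linear.

For comparison, here is the classical binning argument for existence alone. Let
$nR=\lfloor\rho n\rfloor$, choose $F$ uniformly at random, and let decoder $k$
output the most likely word with the received label. At most
$1/P(x^{1:n}|y_k^{1:n})$ words are at least as likely as $x^{1:n}$. The average
error probability is therefore at most
$\mathbb E\min\{1,q^{-nR}/P(X^{1:n}|Y_k^{1:n})\}$, which tends to zero by the
law of large numbers. Summing over $k$ shows that some $F$ serves all the
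decoders. This does not give the last two sentences of Theorem~\ref{thm:main}.

\subsection{Universal Compression without Side Information}
The scheme also applies when the encoder knows only a finite list of possible
source distributions and the decoder knows the true one
\cite[Prop.~II.2]{Ye14}.

\begin{proposition}
Let $P_1,\dots,P_K$ be distributions on $\mathbb F_q$. Theorem~\ref{thm:main}
holds without side information, with $h=\max_k H_q(P_k)$, when the error
probability of decoder $k$ is computed for a memoryless source with distribution
$P_k$.
\end{proposition}

\begin{proof}
Take $(f_k,g_k)$ from Theorem~\ref{thm:polar} with $X\sim P_k$ and $Y$ constant.
Identity \eqref{eq:dec} holds for every source sequence, and the bound
$t\,p_k(N)$ uses only the distribution for which $(f_k,g_k)$ was designed.
\end{proof}

\section{Length Optimization}\label{sec:length}
The cube is convenient for the proof but contains many blocks. All that the
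decoders need from the shifts $e_1,\dots,e_K$ is that each of them be the unique
maximizer, among the shifts, of some linear function. Points on a parabola have
this property, so two dimensions suffice for every $K$.

\begin{proposition}\label{prop:length}
For $0<\delta\le1$, Theorem~\ref{thm:main} holds with
$t=K^3\lceil10/\delta\rceil^2$.
\end{proposition}

\begin{proof}
Keep $\rho$ and $(f_k,g_k)$ as before. Let $L=\lceil10/\delta\rceil$ and
$a_k=(k,k^2)$. Index the $t$ blocks by $V=[KL]\times[K^2L]$, set $x[v]=0$
outside $V$, and send
\begin{equation}\label{eq:plane}
c[w]=\sum_{j=1}^K f_j(x[w+a_j])
\end{equation}
for all $w\in\mathbb Z^2$ with $-K<w_1\le KL$ and $-K^2<w_2\le K^2L$. There are
$(1+1/L)^2t$ such points, and they include $v-a_k$ for all $v\in V$ and
$k\in[K]$. Since $\rho\le3/2$, the limit of the rate satisfies
\[
h<(1+1/L)^2\rho\le\rho+\frac{9}{2L}<h+\delta.
\]
Identity \eqref{eq:dec} now holds with $a_j$ in place of $e_j$. Decoder $k$
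visits $V$ in nondecreasing order of $\ell_k(v)=2kv_1-v_2$. For $j\ne k$,
\[
\ell_k(v-a_k+a_j)=\ell_k(v)-(j-k)^2<\ell_k(v),
\]
so every block on the right-hand side is again zero or already estimated. The
bounds on the error probability and on the complexity follow as before.
\end{proof}

When all the conditional entropies equal $h>0$ and a rate $\Delta$ is spent on
chaining, the balanced tree of \cite[Sec.~III]{Ye14} uses about $(Dh/\Delta)^D$
blocks, where $D=\lceil\log_2K\rceil$. Proposition~\ref{prop:length} improves on
this for every fixed $K\ge5$ once the rate gap is small enough. It brings no gain
for $K\le4$. For $K=2^D$ and words of equal length, expanding that tree gives a
sum of the form \eqref{eq:plane} whose shifts are the vertices of $\{0,1\}^D$.
Thus the recursion spends one dimension on each level of the tree, which
accounts for the exponent $D$.

\section{A Generalization to Several Encoders}\label{sec:general}
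Suppose now that there is an encoder for each nonempty set $\cA\subseteq[K_1]$,
where $K_1\ge K$. Every encoder sees $X^{1:n}$, and decoder $k\in[K]$ receives
only the messages of the encoders with $\cA\ni k$. The next statement is
Proposition IV.2 of \cite{Ye14}, given there for $q=2$. We take the rate bounds
to be positive, as the strict inequalities in the conclusion require.

\begin{proposition}
Let $\epsilon>0$, and let positive numbers $\bar R^{\cA}$ satisfy
\[
\sum_{\cA\ni k}\bar R^{\cA}>H_q(X|Y_k),\qquad k\in[K].
\]
There are integers $t$ and $m_0$ such that for every $m\ge m_0$ there is a
scheme of length $n=t2^m$ in which encoder $\cA$ has rate less than
$\bar R^{\cA}$ and every decoder has error probability less than $\epsilon$.
\end{proposition}

\begin{proof}
Choose $L$ so large that $\lambda=(1+1/L)^K$ satisfies
$\sum_{\cA\ni k}\bar R^{\cA}/\lambda>H_q(X|Y_k)$ for all $k\in[K]$. Put $t=L^K$
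and $r_{\cA}=\lceil N\bar R^{\cA}/\lambda\rceil-1$. For large $N=2^m$, the polar
message for decoder $k$ has length at most $\sum_{\cA\ni k}r_{\cA}$. Pad it to
this length and cut it into pieces $f_k^{\cA}(x)\in\cX^{r_{\cA}}$, one for each
$\cA\ni k$. With the blocks arranged as in the proof of Theorem~\ref{thm:main},
encoder $\cA$ sends
\[
c^{\cA}[w]=\sum_{j\in\cA\cap[K]}f_j^{\cA}(x[w+e_j]),
\quad w\in\{0,\dots,L\}^K.
\]
Its rate is $\lambda r_{\cA}/N<\bar R^{\cA}$. At the point $v$, decoder $k$
performs the subtraction \eqref{eq:dec} in each message with $\cA\ni k$, joins
the resulting pieces, and applies $g_k$. If its earlier estimates are correct,
these pieces form the polar message of $x[v]$. The error probability is
therefore again at most $t\,p_k(N)$, which tends to zero.
\end{proof}

\end{document}
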